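# The Exact Cost of a Finite Frame in Regression with Asynchronous Sub-Nyquist Sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A sensor field that is sampled asynchronously and below the Nyquist rate must be estimated from a finite frame. This paper determines how the best possible error depends on the frame size $L$ when the time offsets are unknown. The field is white, Gaussian, bandlimited and $n$-dimensional. The sensors have $M$ channels in total, a common down-sampling factor $A\ge2$, and known measurement matrices that satisfy a connectivity condition. At a fixed noise level, the optimal mean square error exceeds its infinite-frame value by $\kappa/L+o(1/L)$, and we give $\kappa$ explicitly. Near offsets in general position we also obtain rates that are uniform in the noise variance $\sigma^2\le1$. Reaching an error of order $\sigma^2$ takes frames of size $\Theta(\sigma^{-2})$ if $An\le M<(A+1)n$, and $\Theta(\log(1/\sigma))$ if $M\ge(A+1)n$.**

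***Index Terms*—asynchronous sampling, sub-Nyquist sampling, finite frames, minimax lower bounds, block Toeplitz matrices**

## I. Introduction

Wai and Scaglione [1] estimate a bandlimited vector field jointly with the time offsets of the sensors that sample it. Their regression model is exact for infinite records, and they apply it to a windowed frame of $L$ samples per sensor. In their experiments the error stops improving as $L$ grows, which they tentatively attribute to this approximation. This raises the question of how well any method can do with the same frame.

For infinite records and known offsets, perfect reconstruction is governed by rank conditions on an aliasing matrix [2]–[4]. Venkataramani and Bresler [3] also found the stronger condition, at the band edges, under which the reconstruction filters can be continuous. Joint recovery of a scalar signal and its offsets is studied in [5], [6].

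For finite records, a scalar signal with known sampling times can be recovered with exponential accuracy under oversampling [7], [8], and sharp rates for uniform samples are given in [9]. The covariance matrices in our problem are block Toeplitz with a jump in the symbol. Their determinant asymptotics are given in [10], but we need a different quantity, the error of the optimal smoother.

We work in the white Gaussian model used for the experiments of [1] and prove two results.

- Theorem 1 gives the optimal error up to $o(1/L)$ at a fixed noise level, under a connectivity condition. The $1/L$ term has one part due to the band edge and one due to the unknown offsets.
- Theorem 2 gives the minimax error in a neighborhood of offsets in general position. It is of order $\sigma^2+1/L$ when $An\le M<(A+1)n$, and $\sigma^2+e^{-\Theta(L)}$ when $M\ge(A+1)n$. Thus identifiability and the ability to use short frames are separated by $n$ channels.

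The rank condition behind this threshold is the one in [3]. To our knowledge, the constant in Theorem 1 and the two-sided rates with unknown offsets are new. The lower bounds cover all estimators, hence any number of gossip steps. The estimators that attain them are centralized.

Section II sets up the model. Sections III and IV prove the two theorems, and Section V gives examples.

## II. Problem Statement

Let $x[i]$ be i.i.d. $\mathcal{CN}(0,I_n)$ and $x_c(t)=\sum_i x[i]\,\mathrm{sinc}(t-i)$. Sensor $p\in\{1,\dots,N\}$, $N\ge2$, records

$$\zeta_p[i]=H_p\,x_c(iA-b_p)+w_p[i],\qquad 0\le i<L. \tag{1}$$

The noise $w_p[i]$ is i.i.d. $\mathcal{CN}(0,\sigma^2I_m)$ and independent of the field. The integer $A\ge2$, the matrices $H_p\in\mathbb C^{m\times n}$ and $\sigma$ are known. We set $b_1=0$, and $b=(b_2,\dots,b_N)\in\mathcal B=[-\frac12,\frac12]^{N-1}$ is unknown. Let $M=Nm$, and let $H$ be the $M\times n$ stack of the $H_p$. We assume throughout:

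**(C)** The graph that joins $p$ and $q$ when $H_pH_q^*\neq0$ is connected.

Put $u[i]=(x[iA];\dots;x[iA+A-1])$. Fix a position $s\in(0,1)$ in the frame and let $i_L=\lfloor sL\rfloor$. The error of an estimator $\hat u$ based on (1) is

$$\mathrm{MSE}(\hat u,b)=\frac1{An}\,\mathbb E_b\|\hat u-u[i_L]\|^2 .$$

Define $\nu_a=-\pi+2\pi a/A$ and $D(\nu)=\mathrm{diag}(e^{-j\nu b_p}I_m)_p$. For $\theta\in[0,2\pi]$, let

$$V_0=A^{-1/2}[D(\nu_0)H\ \cdots\ D(\nu_{A-1})H],\qquad V(\theta)=D(\theta/A)V_0,$$

$$F(\theta)=A^{-1/2}\big[e^{j(\nu_a+\theta/A)r}\big]_{0\le r,a<A}\otimes I_n,\qquad U(\theta)=V(\theta)F(\theta)^* .$$

The matrix $F(\theta)$ is unitary. The aliasing formula of [1] takes the following form.

**Observation 1.** *Multiply the stacked samples and $u[i]$ by $(-1)^{Ai}$, and call the resulting samples $y[i]$. Then $y$ is the white sequence $u$ filtered by $U(\theta)$, plus white noise.*

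To verify this, substitute $\nu=\nu_a+\theta/A$ in the spectral representation of $x_c$. The samples and $u$ are then the outputs of $V$ and $F$ driven by one white sequence.

For $\sigma>0$, the spectral density of $y$ and the Wiener filter are

$$S=UU^*+\sigma^2I,\qquad G=U^*S^{-1}.$$

Write $\langle\cdot\rangle=\frac1{2\pi}\int_0^{2\pi}\cdot\,d\theta$. By orthogonality, a linear filter $Q(\theta)$ has

$$An\,\mathrm{MSE}=\big\langle\|I-QU\|_F^2+\sigma^2\|Q\|_F^2\big\rangle=An\,\varepsilon_\infty+\big\langle\mathrm{tr}\,(G-Q)S(G-Q)^*\big\rangle. \tag{2}$$

Here $\varepsilon_\infty(b)=\frac{\sigma^2}{An}\mathrm{tr}(V_0^*V_0+\sigma^2I)^{-1}$ is the optimal error with known offsets and an infinite record.

These functions are smooth on $[0,2\pi]$, but in general they are not periodic. Subscripts $+$ and $-$ denote their values at $\theta=0$ and $\theta=2\pi$. Let $\Delta=G_+-G_-$. The two constants of the problem are

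$$\kappa_{\rm e}=\frac1{4\pi^2An}\int_0^1\mathrm{tr}\Big[\Delta\big(\tau S_+^{-1}+(1-\tau)S_-^{-1}\big)^{-1}\Delta^*\Big]d\tau,\qquad \kappa_{\rm c}=\frac{\mathrm{tr}(J^{-1}\Gamma)}{An}, \tag{3}$$

where, with $\partial_p=\partial/\partial b_p$ and $2\le p,q\le N$,

$$J_{pq}=\langle\mathrm{tr}\,S^{-1}\partial_pS\,S^{-1}\partial_qS\rangle,\qquad \Gamma_{pq}=\mathrm{Re}\,\langle\mathrm{tr}\,\partial_pG\,S\,\partial_qG^*\rangle .$$

Positive constants $c,C$ may change from line to line and never depend on $L$. We write $O_*(a_L)$ for a random quantity whose $\gamma$-th moment is $O(a_L^\gamma)$ for every $\gamma\ge1$.

## III. The Optimal Error at a Fixed Noise Level

In this section $\sigma>0$ is fixed.

### A. The cost of the band edge

We begin with a computation based on the classical diagonalization of the finite Hilbert transform [11].

**Lemma 1.** *Let $\alpha,\beta>0$ and $O=\mathbb R\setminus[-\alpha,\beta]$. Let $P$ be the projection of $L^2(\mathbb R)$ onto negative frequencies. The spectral measure of $1_OP1_O$ on $L^2(O)$ at the vector $1/t$ is $(\alpha^{-1}+\beta^{-1})\,d\tau$ on $[0,1]$.*

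*Proof.* We have $P=(I-j\mathsf H)/2$, where $\mathsf H$ is the Hilbert transform. Put

$$w(t)=\frac{\alpha(t-\beta)}{\beta(t+\alpha)},\qquad k=\frac{\alpha(\alpha+\beta)}{\beta}.$$

The map $h\mapsto\sqrt k\,h(w(t))/(t+\alpha)$ is unitary from $L^2(0,\infty)$ to $L^2(O)$. It intertwines the compressions of $\mathsf H$, because $w(t)-w(t')=k(t-t')/((t+\alpha)(t'+\alpha))$. It sends $(\alpha^{-1}+\beta^{-1})^{1/2}/(1+w)$ to $1/t$.

Next apply the unitary map $h\mapsto e^{v/2}h(e^v)$. The compression of $\mathsf H$ becomes convolution with $1/(2\pi\sinh(v/2))$, whose multiplier is $-j\tanh\pi\xi$. The vector $1/(1+w)$ becomes $1/(2\cosh(v/2))$, whose Fourier transform is $\pi/\cosh\pi\xi$.

Thus the operator is multiplication by $\tau=(1-\tanh\pi\xi)/2$, and $1/(1+w)$ has spectral measure $\frac\pi2\cosh^{-2}(\pi\xi)\,d\xi=|d\tau|$. ∎

Let $\varepsilon_L(b)$ be the optimal error from the frame when $b$ is known.

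**Lemma 2.** *Uniformly on $\mathcal B$, $\;L(\varepsilon_L-\varepsilon_\infty)\to\kappa_{\rm e}/(s(1-s))$.*

*Proof.* It suffices to treat a sequence $b_L\to b$. The optimal estimator is linear. We therefore minimize the last term of (2) over $Q=\sum_{l\in\mathcal I}Q_le^{-jl\theta}$, where $\mathcal I=\{i_L-L+1,\dots,i_L\}$. The rows decouple.

Let $g$ be the conjugate transpose of a row of $G$, and put $d=g_+-g_-$. Integrating by parts twice, its Fourier coefficients satisfy

$$\hat g_l=\frac{d}{2\pi jl}+O(l^{-2}). \tag{4}$$

Let $\hat g^{\rm out}$ be their restriction to $\mathbb Z\setminus\mathcal I$. By the Schur complement formula, the minimum for this row is $(\hat g^{\rm out},T_L^{-1}\hat g^{\rm out})$. Here $T_L$ is the compression to $\mathbb Z\setminus\mathcal I$ of the convolution operator with symbol $S^{-1}$.

Embed sequences isometrically in $L^2(\mathbb R)$ by $z\mapsto\sqrt L\,z_{\lfloor Lt\rfloor}$, and take $\alpha=1-s$, $\beta=s$. By (4), the image of $\sqrt L\,\hat g^{\rm out}$ converges in $L^2$ to $1_O\,d/(2\pi jt)$.

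The convolution operator extends to the Fourier multiplier $S^{-1}(-\xi/L \bmod 2\pi)$, which preserves the embedded step functions. By bounded convergence, these multipliers tend strongly to $S_+^{-1}\otimes P+S_-^{-1}\otimes(I-P)$. Compress them to the cells indexed by $\mathbb Z\setminus\mathcal I$, and extend by the identity on the other cells. The resulting operators converge strongly and are uniformly positive definite, so their inverses converge strongly.

On $L^2(O)$ the limiting inverse is the function $\tau\mapsto(\tau S_+^{-1}+(1-\tau)S_-^{-1})^{-1}$ of $1_OP1_O$. By Lemma 1, $L$ times the minimum tends to

$$\frac{1}{4\pi^2s(1-s)}\int_0^1d^*\big(\tau S_+^{-1}+(1-\tau)S_-^{-1}\big)^{-1}d\;d\tau .$$

Summing over the rows proves the lemma. ∎

### B. The cost of the unknown offsets

From now on $y\in\mathbb C^{ML}$ denotes the whole frame.

**Lemma 3.** *The following hold uniformly for $b$ in compact subsets of $\mathrm{int}\,\mathcal B$ and for $\sigma\ge0$ bounded.*

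1. *There is an estimator $\tilde b\in\mathcal B$ with $\tilde b-b=O_*(L^{-1/2})$.*
2. *Suppose that the $An\times ML$ matrices $Q_{b'}$ have derivatives up to order $N+1$ bounded on a cube, uniformly in $L$. Then the derivatives of $Q_{b'}y$ of order at most two have supremum $O_*(1)$ over that cube.*

*Moreover, $J(b)\succ0$ for $\sigma>0$ and $b\in\mathrm{int}\,\mathcal B$.*

*Proof.* For $p\ne q$ and $d=b_p-b_q\in(-1,1)$,

$$\mathbb E\,\zeta_p[i+k]\zeta_q[i]^*=H_pH_q^*\,\mathrm{sinc}(kA-d),\qquad \frac{\mathrm{sinc}(A-d)}{\mathrm{sinc}(d)}=\frac{(-1)^{A+1}d}{A-d}.$$

By (C), $b$ is therefore a smooth function of finitely many covariances. In particular no nonzero directional derivative annihilates $S$, so $J\succ0$.

The errors of the sample covariances are centered Gaussian quadratic forms with variance $O(1/L)$, so they are $O_*(L^{-1/2})$. Substitute the sample covariances in the smooth function and project onto $\mathcal B$, using $0$ where the function is undefined. This proves the first claim.

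For the second claim, Sobolev's inequality bounds the supremum by integrals over the cube of derivatives of order at most $N+1$. At each point these derivatives are Gaussian vectors of fixed dimension and bounded covariance. ∎

**Theorem 1.** *Assume (C) and $\sigma>0$, and put*

$$\kappa(b)=\frac{\kappa_{\rm e}(b)}{s(1-s)}+\kappa_{\rm c}(b).$$

1. *For every sequence of estimators and every probability density $\psi^2$ with real $\psi\in C_c^\infty(\mathrm{int}\,\mathcal B)$,*
$$\liminf_{L\to\infty}\int L\big(\mathrm{MSE}(\hat u,b)-\varepsilon_\infty(b)\big)\psi^2\,db\ \ge\ \int\kappa\,\psi^2\,db .$$
2. *There is a sequence of estimators for which $L(\mathrm{MSE}-\varepsilon_\infty)\to\kappa$ uniformly on compact subsets of $\mathrm{int}\,\mathcal B$.*

Concentrating $\psi$ at a point shows that $\kappa$ is also the local asymptotic minimax constant. The form $\mathrm{tr}(J^{-1}\Gamma)$ is familiar from prediction with estimated parameters [12]. For the lower bound we use the van Trees argument of [13], with an estimand and weights that depend on the data.

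*Proof.* Let $\mu_b=\mathbb E_b[u[i_L]\mid y]=Q_by$. Every estimator satisfies

$$\mathrm{MSE}(\hat u,b)=\varepsilon_L(b)+\frac1{An}\mathbb E_b\|\hat u-\mu_b\|^2. \tag{5}$$

By Lemma 2, only the last term remains to be studied.

*Preliminaries.* Let $f_b$ and $R_b$ be the density and covariance of $y$. The operators $R_b$, $R_b^{-1}$ and $Q_b$, and each of their derivatives in $b$, are bounded uniformly in $L$. The score is

$$\ell_p=\partial_p\log f_b=y^*R^{-1}(\partial_pR)R^{-1}y-\mathrm{tr}(R^{-1}\partial_pR).$$

Put $J_L=\mathbb E_b\,\ell\ell^T$ and $(\Gamma_L)_{pq}=\mathrm{Re}\,\mathbb E_b\,\partial_p\mu^*\partial_q\mu$. Then

$$J_L/L\to J,\qquad \Gamma_L\to\Gamma\qquad\text{uniformly in }b. \tag{6}$$

To see this, let $b_L\to b$ and place the time origin at an index whose distance from both ends of the frame diverges. Extended by zero, $R$ and $\partial_pR$ converge strongly to the convolution operators with symbols $S$ and $\partial_pS$. By uniform positivity, $R^{-1}$ converges strongly to the one with symbol $S^{-1}$.

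Hence the diagonal block of $R^{-1}\partial_pR\,R^{-1}\partial_qR$ at that index has trace tending to $J_{pq}$. These traces are bounded and sum to $(J_L)_{pq}$, which gives the first limit. With the origin at $i_L$, the same argument shows that $\partial_pQ_b$ converges in $\ell^2$ to the coefficients of $\partial_pG$. This gives the second limit.

Define

$$\phi_q=\sum_p(J_L^{-1})_{pq}\,\partial_p\mu_b,\qquad T_b=\sum_q\phi_q\ell_q .$$

Three quadratic forms in a standard complex Gaussian vector, with matrices $B_1,B_2,B_3$, have joint cumulant $\mathrm{tr}(B_1B_2B_3+B_1B_3B_2)$. This is $O(1)$ if the matrices have bounded norm and $B_1$ has bounded rank. Since the scores are centered,

$$\mathbb E[\partial_p\mu^*\partial_{p'}\mu\;\ell_q\ell_{q'}]=\mathbb E[\partial_p\mu^*\partial_{p'}\mu]\,(J_L)_{qq'}+O(1).$$

Consequently, locally uniformly in $b$,

$$L\,\mathbb E_b\|T_b\|^2=L\,\mathrm{tr}(J_L^{-1}\Gamma_L)+O(1/L)\ \to\ \mathrm{tr}(J^{-1}\Gamma). \tag{7}$$

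*Lower bound.* Let $(b,y)$ have joint density $\psi^2f_b$. We may assume $\mathbb E\|\hat u\|^2<\infty$. Put

$$Z=\sum_q\frac{\partial_q(\phi_q\psi^2f_b)}{\psi^2f_b}=T_b+\sum_q\Big(\partial_q\phi_q+2\phi_q\frac{\partial_q\psi}{\psi}\Big).$$

The last sum has root mean square $O(1/L)$, because $J_L^{-1}$ and its derivatives are $O(1/L)$. Integrating by parts in $b$ with $y$ fixed gives

$$\mathrm{Re}\,\mathbb E(\hat u-\mu_b)^*Z=\mathrm{Re}\sum_q\mathbb E\,\partial_q\mu_b^*\phi_q=\int\mathrm{tr}(J_L^{-1}\Gamma_L)\,\psi^2db .$$

The Cauchy–Schwarz inequality and (7) yield

$$\liminf L\,\mathbb E\|\hat u-\mu_b\|^2\ge\int\mathrm{tr}(J^{-1}\Gamma)\,\psi^2db .$$

With (5), this proves the first claim.

*Upper bound.* Let $\hat b$ be the projection onto $\mathcal B$ of the scoring step $\tilde b+J_L(\tilde b)^{-1}\ell(\tilde b)$. If the matrix is singular, let $\hat b=\tilde b$.

We have $\ell(b)=O_*(\sqrt L)$ and $\nabla\ell(b)=-J_L(b)+O_*(\sqrt L)$. Also $\sup_{\mathcal B}\|\nabla^2\ell\|\le C(L+\|y\|^2)$. Taylor's formula and Lemma 3 give

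$$\ell(\tilde b)=\ell(b)-J_L(b)(\tilde b-b)+O_*(1).$$

When $\tilde b$ lies in a small fixed ball about $b$, we also have $J_L(\tilde b)^{-1}=J_L(b)^{-1}+O_*(L^{-3/2})$. The probability that $\tilde b$ leaves this ball, or that the projection is active, decays faster than every power of $L$. Therefore

$$\hat b-b=J_L(b)^{-1}\ell(b)+O_*(1/L).$$

A second Taylor expansion, with Lemma 3(2), gives $\mu_{\hat b}-\mu_b=T_b+O_*(1/L)$. By (5) and (7), the estimator $\hat u=\mu_{\hat b}$ attains $\kappa$. ∎

## IV. Frame Size and the Number of Channels

In this section $M\ge An$, and constants do not depend on $\sigma\in[0,1]$.

### A. General position and the low-noise constants

The two band edges together involve $A+1$ aliases. These are collected in

$$W=[D(\nu_0)H\ \cdots\ D(\nu_A)H].$$

We say that $b$ is in *general position* if, for every set $\mathcal T$ of sensors, the corresponding rows of $V_0$ and $W$ have ranks $\min(m|\mathcal T|,An)$ and $\min(m|\mathcal T|,(A+1)n)$, respectively. This is an open condition on $b$.

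If $m\le n$ and the offsets are distinct, the condition holds for almost every $H$. Indeed, each rank condition fails on an algebraic set, so one example for each $\mathcal T$ suffices. Let the rows of the sensors in $\mathcal T$ run cyclically through the coordinate vectors. Each coordinate is then seen by $\lfloor m|\mathcal T|/n\rfloor$ or $\lceil m|\mathcal T|/n\rceil$ distinct sensors. The matrices split into row-scaled Vandermonde blocks with distinct nodes $e^{-j2\pi b_p/A}$, and their ranks add up as required.

Let $\Pi_0$ be the orthogonal projection onto $(\mathrm{range}\,V_0)^\perp$. Let $\Delta_0=U_+^\dagger-U_-^\dagger$, where $\dagger$ denotes the pseudoinverse. Note that $\Delta\to\Delta_0$ as $\sigma\to0$.

**Lemma 4.** *Let $b$ be in general position.*

1. *$\Delta_0$ is nonzero on $\mathrm{range}\,U_+$ or on $\mathrm{range}\,U_-$.*
2. *If $z=(z_0;\dots;z_A)\ne0$ and $Wz=0$, then $f(t)=\sum_ae^{j\nu_at}z_a$ is nonzero at some $r\in\{0,\dots,A-1\}$.*
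3. *If $M>An$, then $\big\langle\chi^2\|\Pi_0D(\theta/A)^*\partial_\delta V\|_F^2\big\rangle\ge c\|\delta\|^2$ for every direction $\delta$ and every function $\chi$ with $\chi\ge\frac12$ on $[\pi-\frac12,\pi+\frac12]$. The constant is locally uniform in $b$.*

*Proof.* The matrix $(D(-\pi)-D(\pi))H$ is injective. If it annihilates $v$, then $H_pv=0$ whenever $b_p\neq0$, so $D(\nu)Hv=Hv$ for all $\nu$. Thus $V_0(v;-v;0;\dots;0)=0$, and $v=0$.

1) Block column $r$ of $U_+-U_-$ equals $A^{-1}(-1)^r(D(-\pi)-D(\pi))H$. Hence $U_+\ne U_-$ and $\Delta_0\ne0$. Also, $\Delta_0$ vanishes on vectors orthogonal to both ranges.

2) If $f$ vanishes at all these points, discrete Fourier inversion gives $z_A=-z_0$ and $z_1=\dots=z_{A-1}=0$. Then $Wz=0$ and the injectivity above force $z=0$.

3) Put $\Lambda=\mathrm{diag}(\delta_pI_m)$ with $\delta_1=0$. We have

$$D(\theta/A)^*\partial_\delta V=-j\Lambda V_0\,\mathrm{diag}\big((\nu_a+\theta/A)I_n\big)_a .$$

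By compactness it suffices to show that $\Pi_0\Lambda V_0\neq0$ for $\delta\ne0$. Otherwise $\mathrm{range}\,V_0$ is invariant under $\Lambda$. It then splits along the proper nonempty set $\mathcal T=\{p:\delta_p=0\}$, so

$$An=\min(m|\mathcal T|,An)+\min(m|\mathcal T^c|,An).$$

This is impossible when $M>An$. ∎

**Corollary 1.** *Let $b\in\mathrm{int}\,\mathcal B$ be in general position. As $\sigma\to0$,*

$$\kappa_{\rm e}=\begin{cases}\Theta(1),&An\le M<(A+1)n,\\ \Theta(\sigma^2\log(1/\sigma)),&M\ge(A+1)n.\end{cases}$$

*If $M>An$, then $\kappa_{\rm c}=O(\sigma^2)$.*

Thus, with even one spare channel, the band edge costs more at low noise than ignorance of the offsets does.

*Proof.* Put $X_\tau=\tau S_+^{-1}+(1-\tau)S_-^{-1}$. The integrand in (3) is at most $C$. For any $v\neq0$, it is at least $\|\Delta v\|^2/(v^*X_\tau v)$. For fixed $v\in\mathrm{range}\,U_\pm$, the quantity $v^*S_\pm^{-1}v$ is bounded.

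Suppose $M<(A+1)n$, and take $z$ as in Lemma 4(2). The vector

$$v=V_+(z_0;\dots;z_{A-1})=V_-(0;\dots;0;-z_A)$$

lies in both ranges, and $\Delta_0v=A^{-1/2}(f(r))_r\neq0$. Hence $\kappa_{\rm e}\ge c$.

Suppose $M\ge(A+1)n$. The matrix $Q=([e^{j\nu_ar}]_{r<A,\,a\le A}\otimes I_n)W^\dagger$ satisfies $QU_\pm=I$. By the pointwise form of (2),

$$\mathrm{tr}\,(G_\pm-Q)S_\pm(G_\pm-Q)^*\le C\sigma^2 .$$

Write $\Delta=(G_+-Q)-(G_--Q)$. Cauchy–Schwarz bounds the integrand by $C\sigma^2(\tau^{-1}+(1-\tau)^{-1})$. Combined with the bound $C$, this integrates to $O(\sigma^2\log(1/\sigma))$.

Conversely, Lemma 4(1) gives a vector $v$ with $\Delta_0v\ne0$ in one of the ranges, say that of $U_+$. The integrand is then at least $c/(1+(1-\tau)\sigma^{-2})$, which gives the matching lower bound.

Finally, $\Gamma=O(1)$ because $G=(U^*U+\sigma^2I)^{-1}U^*$. Let $\Pi(\theta)$ project onto $(\mathrm{range}\,V(\theta))^\perp$. Then

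$$\Pi S^{-1/2}(\partial_\delta S)S^{-1/2}=\sigma^{-1}\Pi(\partial_\delta V)V^*S^{-1/2}.$$

The matrix $V^*S^{-1/2}$ has full row rank, with singular values bounded below. Lemma 4(3) therefore gives $J\succeq c\sigma^{-2}I$ when $M>An$. ∎

### B. Rates that are uniform in the noise

Theorem 1 lets $L$ grow with $\sigma$ fixed. To determine the required frame size, we need bounds that hold jointly in both.

**Theorem 2.** *Assume (C) and $M\ge An$, and let $b^\circ\in\mathrm{int}\,\mathcal B$ be in general position. There are a cube $\mathcal N$ centered at $b^\circ$ and constants $c,C,L_0$ such that, for all $L\ge L_0$ and $0\le\sigma\le1$, the minimax error*

$$\mathcal R=\inf_{\hat u}\sup_{b\in\mathcal N}\mathrm{MSE}(\hat u,b)$$

*satisfies*

$$c\,(\sigma^2+L^{-1})\le\mathcal R\le C(\sigma^2+L^{-1})\qquad\text{if }M<(A+1)n, \tag{8}$$

$$c\,(\sigma^2+e^{-CL})\le\mathcal R\le C(\sigma^2+e^{-cL})\qquad\text{if }M\ge(A+1)n. \tag{9}$$

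*The lower bounds hold even if $b=b^\circ$ is known.*

In particular, as $\sigma\to0$, the shortest frame $L\ge L_0$ with $\mathcal R\le2C\sigma^2$ has size $\Theta(\sigma^{-2})$ in the first case and $\Theta(\log(1/\sigma))$ in the second.

We use the Turán–Nazarov inequality [14]. If $g$ is a linear combination of $K$ functions $e^{j\lambda\nu}$ with real $\lambda$, and $E$ is a subset of positive measure of an interval $I$, then

$$\sup_I|g|\le(C|I|/|E|)^{K-1}\sup_E|g|$$

with an absolute constant $C$.

*Proof of the lower bounds.* Let $b=b^\circ$ be known. We have $\varepsilon_\infty\ge c\sigma^2$, and noise cannot reduce the optimal error. It therefore suffices to treat $\sigma=0$.

Fix $t=i_LA+r$ with $0\le r<A$, and a unit vector $v$. The best estimator of $v^*x[t]$ is linear. Its mean square error $\eta^2\le1$ has the form

$$\eta^2=\frac1{2\pi}\int_{-\pi}^{\pi}\|e(\nu)\|^2d\nu,\qquad e(\nu)=v^*-\sum_{p,i}c_{p,i}^*H_p\,e^{j\nu(iA-b_p-t)},$$

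and $\mathcal R\ge\eta^2/(An)$. The sum $e$ has at most $NL+1$ terms, with frequencies of modulus at most $AL$. We have $\|e\|\le2\eta$ on at least three quarters of $[-\pi,\pi]$. The Turán–Nazarov inequality gives

$$\|e(\nu)\|\le2\eta\,\big(C(1+|\nu|)\big)^{NL},\qquad\nu\in\mathbb R. \tag{10}$$

For (9), take $r=1$. Let $\mathsf T$ shift $\nu$ by $2\pi/A$, and apply $\prod_p(\mathsf T-e^{-j2\pi(b_p+1)/A})$ to $e$. This operator annihilates every sample term. It multiplies $v^*$ by a nonzero constant, since no $b_p+1$ is a multiple of $A$. Hence $\|e(2\pi k/A)\|\ge c$ for some $0\le k\le N$, and (10) gives $\eta\ge e^{-CL}$.

For (8), take $z$, $f$ and $r$ from Lemma 4(2), scaled so that $\|f(r)\|=1$. Put $v=f(t)=\pm f(r)$ and $\tilde z_a=e^{j\nu_at}z_a$. Since $Wz=0$, the sample terms cancel in the identity

$$\sum_{a=0}^Ae(\nu_a+\omega)\tilde z_a=1\qquad\text{for all }\omega. \tag{11}$$

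Let $h=2\pi/A$ and $\varphi(\omega)=e(-\pi+\omega)\tilde z_0$. For $0<\omega<h$, the argument $-\pi+\omega$ lies in the band. For $-h<\omega<0$, the arguments of all the other terms of (11) lie in the band. Therefore

$$\|\varphi-1_{(-h,0)}\|_{L^2(-h,h)}\le C\eta .$$

The entire function $\varphi$ has exponential type at most $AL$. Using (10), apply the Phragmén–Lindelöf principle to $\varphi(\omega)/(\omega\pm j)^{NL}$ in the upper and lower half-planes. This gives $|\varphi|\le e^{CL}$ on the disc of radius $2h$. A Taylor polynomial of degree $O(L)$ thus approximates $\varphi$ within $e^{-L}$ on $[-h,h]$.

On the other hand, the Legendre polynomials $P_k$ satisfy

$$\int_0^1P_k=\frac{P_{k-1}(0)-P_{k+1}(0)}{2k+1},$$

which has magnitude of order $k^{-3/2}$ for odd $k$. The orthonormal Legendre coefficients of a step therefore have magnitude of order $1/k$ for odd $k$. Its $L^2$ distance from the polynomials of degree $O(L)$ is at least $c/\sqrt L$. Hence $\eta\ge c/\sqrt L$ for large $L$. ∎

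*Proof of the upper bounds.* Choose $\mathcal N\subset\mathrm{int}\,\mathcal B$ so that all its points are in general position. If filters $Q_b$ satisfy the hypothesis of Lemma 3(2) on $\mathcal N$, and $\hat b\in\mathcal N$, then

$$\mathbb E_b\|Q_{\hat b}y-Q_by\|^2\le C\big(\mathbb E_b\|\hat b-b\|^4\big)^{1/2}. \tag{12}$$

For (8), let $Q_b$ be the Fourier series of $U^\dagger$ truncated to the frame. Its coefficients are $O(1/|l|)$, so (2) gives error at most $C(\sigma^2+1/L)$ with known offsets. Let $\hat b$ be the projection of $\tilde b$ onto $\mathcal N$, and apply (12).

For (9), we build a reconstruction filter and a parity check from the window of Helms and Thomas [7]. Let $k=\lfloor\min(s,1-s)L/8\rfloor$, and let $\rho$ be the probability density proportional to $(\sin\theta/\theta)^{2k}$. Its Fourier transform is supported in $[-2k,2k]$. For each fixed $\gamma\ge0$ and large $L$,

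$$\int_{|\theta|\ge1}|\theta|^\gamma\rho\,d\theta\le Ce^{-cL}.$$

Let $I$ be an interval of length at most $2\pi$, and put $\chi_I=1_I*\rho$. For a finite matrix combination $X$ of functions $e^{j\lambda\theta}$ with $|\lambda|\le1$, define

$$[X]_I(\theta)=\sum_{l\in\mathbb Z}\chi_I(\theta+2\pi l)\,X(\theta+2\pi l).$$

By Poisson summation, this is a trigonometric polynomial of degree at most $2k+1$. The weights are nonnegative and sum to at most one, with equality if $|I|=2\pi$. The terms at distance at least one from $I$ contribute $O(e^{-cL})$ in total. The moment bound on $\rho$ preserves this estimate, and boundedness, under any fixed number of derivatives in $b$.

*Reconstruction.* Put

$$X_b(\theta)=\big([e^{j(\nu_a+\theta/A)r}]_{r<A,\,a\le A}\otimes I_n\big)\,W^\dagger D(\theta/A)^* .$$

Since $W^\dagger W=I$, we have $X_b(\theta)U(\theta)=X_b(\theta-2\pi)U(\theta)=I$ on $[0,2\pi]$. The filter $Q_b=[X_b]_{[-\pi,\pi]}$ fits in the frame and satisfies $Q_bU=I+O(e^{-cL})$. By (2), its error with known offsets is at most $C(\sigma^2+e^{-cL})$.

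*Offsets.* Put $Y_b(\theta)=\Pi_0D(\theta/A)^*$, $I=[\pi-1,\pi+1]$ and $K_b=[Y_b]_I$. Differentiating $Y_bV=0$, we obtain on $[0,2\pi]$

$$K_bV=O(e^{-cL}),\qquad(\partial_\delta K_b)V=-\chi_IY_b\,\partial_\delta V+O(e^{-cL}\|\delta\|). \tag{13}$$

Let $\varrho(b')$ stack the outputs of $K_{b'}$ that can be computed from the frame. There are at least $L/2$ of them. Let $\hat b$ minimize $\|\varrho(b')\|$ over $\mathcal N$.

By (13) and Lemma 4(3), the real Gram matrix of the vectors $\partial_p\varrho(b)$ has mean at least $cL$ times the identity. Its entries, and $\|y\|^2$, are quadratic forms in $O(L)$ standard Gaussian variables with bounded operator norm. Such a form deviates from its mean by more than $\epsilon L$ with probability at most $Ce^{-c_\epsilon L}$ [15].

Outside an event of probability $Ce^{-cL}$, Taylor's formula therefore gives, for all $b'\in\mathcal N$,

$$\|\varrho(b')-\varrho(b)\|\ge\sqrt L\,\big(c\|b'-b\|-C\|b'-b\|^2\big).$$

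Shrink $\mathcal N$ so that the second term is at most half of the first. Since $\|\varrho(\hat b)\|\le\|\varrho(b)\|$, we get $\|\hat b-b\|\le C\|\varrho(b)\|/\sqrt L$ outside that event.

By (13), the Gaussian vector $\varrho(b)$ satisfies $\mathbb E\|\varrho(b)\|^2\le CL(\sigma^2+e^{-cL})$. Hence

$$\big(\mathbb E\|\hat b-b\|^4\big)^{1/2}\le C(\sigma^2+e^{-cL}),$$

and (12) completes the proof. ∎

## V. Examples

*Two scalar sensors.* Let $n=m=1$, $N=A=2$, $H_1=H_2=1$ and $b_2=b\neq0$. Put $\gamma=\cos(\pi b/2)$. As $\sigma\to0$, inverting the $2\times2$ matrices shows that the integrand in (3) tends to $8\gamma^2/(1+4\gamma^2\tau(1-\tau))$. Hence

$$\kappa_{\rm e}\to\frac{\gamma\,\mathrm{arsinh}\,\gamma}{\pi^2\sqrt{1+\gamma^2}} .$$

For $b=\frac12$, the low-noise band-edge cost at the center of the frame is about $0.154/L$.

*Windowed least squares.* Suppose we window the data and then solve the regression separately at every frequency, with known offsets in general position and no noise. This idealizes the method of [1], whose program has finitely many frequencies and a length constraint.

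The resulting filter multiplies the $l$-th coefficient of $U^\dagger$ by $w(l/L)$. We take $w$ real and Lipschitz, equal to one at the origin, and zero outside $[s-1,s]$. The Blackman window, normalized at the target, is an example. Put $h(t)=(1-w(t))/t$. Since $h$ is real, $\|Ph\|^2=\|h\|^2/2$. The embedding in the proof of Lemma 2, applied to the symbol $UU^*$, gives

$$L\cdot\mathrm{MSE}\to\frac{\|h\|_{L^2}^2}{8\pi^2An}\big(\|\Delta_0U_+\|_F^2+\|\Delta_0U_-\|_F^2\big).$$

By Lemma 4(1), this limit is positive. No such window gives an error of smaller order than $1/L$, however many sensors there are.

*The parameters of [1].* Take $n=6$, $m=2$, $A=2$, Gaussian measurement matrices and uniformly distributed offsets. Then (C) and general position hold almost surely. With $N=6$, $7$ or $8$ sensors, every estimator has error at least $c/L$, even without noise and with known offsets. With $N\ge9$, which includes the value $N=12$ used in [1], the local minimax error with unknown offsets is $O(\sigma^2+e^{-cL})$. In that regime the modeling error of windowed least squares can be reduced from order $1/L$ to an exponentially small quantity.

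## VI. Conclusion

For a white Gaussian field with a common down-sampling factor, we have found the exact $1/L$ term of the optimal error under unknown time offsets. In general position, frames of logarithmic size reach the order of the noise level precisely when $M\ge(A+1)n$. With $An\le M<(A+1)n$ channels, the frame must grow in proportion to the signal-to-noise ratio. We have not determined the best constant in the exponent of (9), or the communication needed to attain these errors by gossip.

## References

[1] H.-T. Wai and A. Scaglione, "Decentralized regression with asynchronous sub-Nyquist sampling," author manuscript.

[2] D. Seidner and M. Feder, "Vector sampling expansion," *IEEE Trans. Signal Process.*, vol. 48, 2000.

[3] R. Venkataramani and Y. Bresler, "Sampling theorems for uniform and periodic nonuniform MIMO sampling of multiband signals," *IEEE Trans. Signal Process.*, vol. 51, 2003.

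[4] C. Lin and D. Cheng, "Multiband signal reconstruction under flexible MIMO sampling with error and stability analysis," arXiv:2612.43445.

[5] P. Vandewalle, L. Sbaiz, J. Vandewalle, and M. Vetterli, "Super-resolution from unregistered and totally aliased signals using subspace methods," *IEEE Trans. Signal Process.*, vol. 55, 2007.

[6] Y. M. Lu and M. Vetterli, "Multichannel sampling with unknown gains and offsets: A fast reconstruction algorithm," in *Proc. Allerton Conf.*, 2010.

[7] H. D. Helms and J. B. Thomas, "Truncation error of sampling-theorem expansions," *Proc. IRE*, vol. 50, 1962.

[8] Y. Yang and H. Zhang, "Exponential approximation of band-limited functions from nonuniform sampling by regularization methods," arXiv:2106.08647.

[9] W. Huang and H. Zhang, "Sharp rates for optimal recovery of bandlimited functions from localized oversampling," arXiv:2611.11461.

[10] E. Basor, T. Ehrhardt, and J. A. Virtanen, "Asymptotics of block Toeplitz determinants with piecewise continuous symbols," arXiv:2307.00825.

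[11] W. Koppelman and J. D. Pincus, "Spectral representations for finite Hilbert transformations," *Math. Z.*, vol. 71, 1959.

[12] D. L. Zimmerman and N. Cressie, "Mean squared prediction error in the spatial linear model with estimated covariance parameters," *Ann. Inst. Statist. Math.*, vol. 44, 1992.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[14] F. L. Nazarov, "Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type," *St. Petersburg Math. J.*, vol. 5, 1994.

[15] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-Gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.
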